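# The Price of the Likelihood Principle: what one must see to learn the learning rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Safe Bayesian of Grünwald (2012) uses more of the data than the likelihood function. We determine how much more is needed. An estimator that sees the likelihood function of $n$ outcomes, together with $m$ of the outcomes themselves, loses in the worst case a factor of order $(n/(m+1))^{1/3}$ against the risk bound for a known critical learning rate. This order is attained for every $m\le n/2$. For $m=0$ it is attained by the constant learning rate $n^{-1/3}$, which no use of the likelihood can improve upon. In contrast, marginal likelihoods at two sample sizes suffice to recover the Safe Bayesian's bound, without Cesàro averaging.

## 1 Introduction

**Problem 1: Is the Likelihood Enough?** If the model is wrong, Bayesian inference may need a learning rate $\eta<1$. Grünwald (2012) (G12 from now on) notes that neither integrating $\eta$ out nor maximizing the marginal likelihood finds a good one. His Safe Bayesian succeeds by replaying the sample one outcome at a time, so two samples with the same likelihood function can lead it to different conclusions. Is this violation of the likelihood principle necessary? The failure of two rules leaves open that a better prior on $\eta$, a better penalty or a sharper PAC-Bayesian bound would work.

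**Problem 2: If Not, What Is?** Suppose the learner may also inspect a few outcomes. How many does it need? And must it predict sequentially and at random, or can it work with marginal likelihoods alone?

**The Cube-Root Law** Suppose an estimator sees the likelihood function and $m$ outcomes. Let it lose a factor $A$ when the model is correct and a factor $B\ge A$ in general, relative to the bound available when the critical learning rate is known. Theorems 1 and 2 show that, up to constants, the pairs achievable for all models are exactly those with

$$A^2B\ \gtrsim\ \frac{n}{m+1}.$$

For $m=0$, the boundary of this region is traced by learning rates that ignore the data. For $m=n/2$ the loss is a constant, which removes the $\ln\ln n$ term from the bound of G12. Theorem 3 shows that one extra number per learning rate is also enough to obtain the bound of G12: the marginal likelihood of half the sample at twice the rate.

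Section 2 gives the setting and two algorithms. Section 3 defines the benchmark and explains the exponent $1/3$. Sections 4 and 5 state the results, Section 6 discusses earlier work, and Section 7 contains the proofs. Three lemmas are proved in Appendix A.

## 2 Preliminaries; The Algorithms

**Setting** Let $Z,Z_1,\dots,Z_n$ be i.i.d. $\sim P^*$. Let $\mathcal P=\{p_\theta:\theta\in\Theta\}$ be a jointly measurable family of densities, possibly conditional or unnormalized, with prior $\Pi$. Taking $p_\theta=e^{-\mathrm{LOSS}}$ covers statistical learning. Let $q$ be a best-approximating density as in G12, and put

$$\ell_\theta(z)=\ln\frac{q(z)}{p_\theta(z)},\qquad D(\theta)=\mathbf E\,\ell_\theta(Z),\qquad\text{so that }\inf_\theta D(\theta)=0 .$$

We write $\langle\cdot\rangle_\rho$ for the average over $\theta\sim\rho$, and $D(\rho)=\langle D\rangle_\rho$. The generalized marginal likelihood is $p_{\rm Bayes}(z^n\mid\eta)=\langle p_\theta^\eta(z^n)\rangle_\Pi$. The generalized posterior $\Pi\mid z^n,\eta$ has $\Pi$-density proportional to $p_\theta^\eta(z^n)$. An estimator $\breve W$ outputs a distribution on $\Theta$, and its risk is $\mathrm{RISK}_n(P^*)=\mathbf E\,D(\breve W\mid Z^n)$.

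**Condition on $\mathcal P$** As in G12, all ratios between members of $\mathcal P\cup\{q\}$ are bounded by some $V$. We take $V\ge2$ and set $b=\ln V$. The symbols $c,C$ denote positive constants that may change between occurrences. Unless stated otherwise, they depend only on $V$.

**What the Learner Sees** For $0\le m\le n/2$, an *$m$-estimator* depends on the data only through the function $\theta\mapsto p_\theta(z^n)$ and the last $m$ outcomes. It may depend in any way on $n$, $\mathcal P$ and $\Pi$. It can compute the likelihood function of the first $N=n-m$ outcomes. Every estimator that obeys the likelihood principle is a $0$-estimator.

Our first algorithm is an $m$-estimator. It lets increasingly complex posteriors challenge an incumbent, and uses the $m$ outcomes only to estimate variances.

> **Algorithm 1.** *Parameter:* $A\ge1$. The index $j$ runs over $0,\dots,\lceil\log_2n\rceil$.
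>
> 1. Let $\rho_j=\Pi\mid z^N,\eta_j$, where $\eta_j$ is the largest $\eta\in[0,1]$ for which $\mathrm{KL}(\rho_j\|\Pi)\le2^j$. Write $L(\rho)=\langle-\ln p_\theta(z^N)\rangle_\rho$.
> 2. Put $H=n/((m+1)A^2)$ and $r_j=\min\{2^j/H,\,H/2^j\}$. From the last $m$ outcomes take disjoint blocks of sizes $m_j=\lfloor m\,r_j^{1/4}/13\rfloor$. (They fit, since $\sum_jr_j^{1/4}\le13$.)
> 3. Set $\sigma_0=\rho_0$. For $j\ge1$, let $\hat v_j$ be the average over block $j$ of $\langle\ln^2(p_\theta(z)/p_{\theta'}(z))\rangle_{\sigma_{j-1}\otimes\rho_j}$, or $0$ if the block is empty. Switch to $\sigma_j=\rho_j$ if
> $$L(\sigma_{j-1})-L(\rho_j)\ \ge\ 6\sqrt{N\hat v_j2^j}+(A+6b)2^j .$$
> Otherwise keep $\sigma_j=\sigma_{j-1}$.
> 4. Output the last $\sigma_j$.

Our second algorithm selects $\eta$ from marginal likelihoods alone.

> **Algorithm 2** ($n$ even). *Parameters:* $\eta_{\max}\le1$ and $\kappa\ge\max\{4,\frac94V^{9\eta_{\max}}\}$, for instance $\eta_{\max}=1/(16b)$ and $\kappa=4$.
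>
> 1. Let $\mathcal S_n=\{2^{-j}\eta_{\max}:0\le j\le\lceil\log_2n\rceil\}$, and choose $\hat\eta\in\mathcal S_n$ to minimize
> $$\frac1\eta\Big[\kappa\ln p_{\rm Bayes}(z^{n/2}\mid2\eta)-(\kappa+1)\ln p_{\rm Bayes}(z^n\mid\eta)\Big].$$
> 2. Output $\Pi\mid z^n,\hat\eta$.

## 3 The Benchmark — Extended Introduction

The critical learning rate and the Bayesian redundancy of G12 are

$$\eta_{\rm CRIT}(u)=\sup\Big\{\eta\le1:\ \ln\mathbf E\,e^{-\eta\ell_\theta(Z)}\le\frac un\text{ for all }\theta\Big\},$$

$$\text{BAYES-RED}_n(\eta)=-\frac1\eta\,\mathbf E\ln\frac{p_{\rm Bayes}(Z^n\mid\eta)}{q^\eta(Z^n)} .$$

Call $(\tau,u)$ *admissible* if $u\ge0$ and $0<\tau\le\eta_{\rm CRIT}(u)/4$. Corollary 1 of G12 states that, for all admissible pairs, the Safe Bayesian satisfies

$$\mathrm{RISK}_n(P^*)\le\frac Cn\Big(\text{BAYES-RED}_n(\tau)+\frac{u+\ln\ln n}{\tau}\Big).\tag{1}$$

The posterior at a known $\tau$ satisfies the same bound with $1$ in place of $\ln\ln n$. We therefore define

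$$\mathrm{BENCH}_n(P^*)=\inf_{(\tau,u)\text{ admissible}}\ \frac1n\Big(\text{BAYES-RED}_n(\tau)+\frac{u+1}{\tau}\Big).$$

For $1\le A\le B$, an estimator is *$(A,B)$-safe* at sample size $n$ if $\mathrm{RISK}_n\le A\cdot\mathrm{BENCH}_n$ whenever the model is correct, and $\mathrm{RISK}_n\le B\cdot\mathrm{BENCH}_n$ for all $P^*$. Our upper bounds use correctness only through its consequence $\eta_{\rm CRIT}(0)=1$.

*Example 1.* **[The Cell Model]** Let $X\in\{0,1,2,\dots\}$ and $Y\in\{-1,1\}$, and call the values $x\ge1$ *cells*. Each finite set $\theta$ of cells defines a classifier that predicts $-1$ on $\theta$ and $+1$ elsewhere. Let $p_\theta(y\mid x)$ be $2/3$ if $y$ is the predicted label and $1/3$ otherwise. The prior is $\pi(\theta)=\frac23\,4^{-\max\theta}$, with $\max\emptyset=0$. If $n^-$ counts the negative labels and $S_x$ is the sum of the labels in cell $x$, then

$$p_\theta(z^n)=(2/3)^n\,2^{-n^--\sum_{x\in\theta}S_x}.\tag{2}$$

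The density $q$ predicts the more likely label in every cell. Suppose the two labels in a cell have joint probabilities $w\ge w'$, and $\theta$ disagrees with $q$ there. That cell contributes $(w-w')\ln2$ to $D(\theta)$, and $(2^\eta-1)(w'-2^{-\eta}w)$ to $\mathbf E\,e^{-\eta\ell_\theta}-1$. Hence $\eta_{\rm CRIT}(0)\ge\eta$ if $\eta\le1$ and all cells have $w\ge2^\eta w'$. If moreover $q=p_{\theta^*}$, then $\text{BAYES-RED}_n(\tau)\le-\ln\pi(\theta^*)/\tau$, and so

$$\mathrm{BENCH}_n\le\frac{4(1-\ln\pi(\theta^*))}{n\eta}.\tag{3}$$

**Why a Cube Root?** Informally, suppose the likelihood reveals $K$ cells with $|S_x|\approx s$, some of them negative. There are two explanations. In the first, the model is correct and each cell holds about $s$ reliable labels. The benchmark is then about $K/n$. In the second, each cell holds about $s^2$ labels that barely favour $+1$. The benchmark is then about $s/n$.

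Acting on the wrong explanation costs $Ks/n$, so the learner loses a factor $s$ in the first case or a factor $K$ in the second. The $m$ outcomes miss these cells if $(m+1)Ks^2\ll n$, and the choice $K=s$ gives the cube root. The difficulty is to make the two explanations indistinguishable in all $K$ cells at once. We do so by giving the label sums of Poisson counts *exactly* the same law under both.

## 4 First Result: The Likelihood Is Not Enough

**Theorem 1.** *Consider the model and prior of Example 1.*

*(a) Every $(A,B)$-safe $m$-estimator satisfies $A^2B\ge c\,n/(m+1)$, for an absolute constant $c>0$.*

*(b) For every sequence of $0$-estimators and every $a_n=o(n^{1/3})$, there is a single $P^*$ such that $\mathrm{RISK}_n(P^*)\ge a_n\,\mathrm{BENCH}_n(P^*)$ for infinitely many $n$.*

*Example 2.* **[Empirical Bayes, MDL, PAC-Bayes]** Hierarchical and empirical Bayes, with any prior or penalty on $\eta$, are $0$-estimators. So is two-part MDL with any code. So is the minimizer of any PAC-Bayesian bound that uses the data only through the empirical risk function. Suppose one of these stays within a constant factor of the benchmark whenever the cell model is correct. Then part (a) forces $B\ge cn$. Since $\mathrm{BENCH}_n\ge c/n$ (Lemma 2 below), its worst-case risk does not even tend to zero.

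## 5 Main Result and Its Applications

**Theorem 2.** *There are constants $A_0\ge4$ and $C$ such that the following hold for every model and prior and every $A\ge A_0$.*

*(a) The posterior with constant learning rate $1/A$ is $\big(CA,\ C(A+n/A^2)\big)$-safe.*

*(b) For $0\le m\le n/2$, Algorithm 1 is $\Big(CA,\ C\big(A+\frac{n}{(m+1)A^2}\big)\Big)$-safe.*

Take $A=A_0(n/(m+1))^{1/3}$ here, and use $B^3\ge A^2B$ in Theorem 1. This gives:

**Corollary 1.** *In the worst case over models and priors with a given $V$,*

$$\inf_{m\text{-estimators}}\ \sup_{P^*}\ \frac{\mathrm{RISK}_n(P^*)}{\mathrm{BENCH}_n(P^*)}\ \asymp\ \Big(\frac n{m+1}\Big)^{1/3}.$$

*For $m=0$, a constant learning rate of order $n^{-1/3}$ attains this order.*

*Example 3.* **[No Iterated Logarithm]** With $m=\lfloor n/2\rfloor$ and $A=A_0$, Algorithm 1 satisfies (1) with $1$ in place of $\ln\ln n$. If $\eta_{\rm CRIT}(0)>0$ and $q$ has positive prior mass, its risk is $O(1/n)$, where (1) gives $O((\ln\ln n)/n)$. By Corollary 1, an $m$-estimator can have such a constant-factor guarantee in all models only if $m$ is proportional to $n$.

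The likelihood function determines $p_{\rm Bayes}(z^n\mid\eta)$ for all $\eta$, so Theorem 1 rules out marginal likelihoods at one sample size. Two sample sizes are enough.

**Theorem 3.** *For even $n\ge16$, Algorithm 2 satisfies (1) for all admissible $(\tau,u)$, with $C$ depending only on $V,\eta_{\max},\kappa$. The same holds if $\ln p_{\rm Bayes}(z^{n/2}\mid2\eta)$ is replaced by its average over all subsamples of size $n/2$.*

*Example 4.* **[Order and Averaging]** G12 names two drawbacks of the Safe Bayesian: its dependence on the order of the data, and its Cesàro average. The second version in Theorem 3 has neither. It is a symmetric function of the sample and returns one generalized posterior based on all the data.

## 6 Related Work

Grünwald and Langford (2007) prove that particular Bayes and MDL rules can be inconsistent. Zhu and Srebro (2025) and Zhu, Ohannessian and Srebro (2026) find the exact worst-case limiting error of one-parameter families of MDL and PAC-Bayesian rules. Lecué (2007) shows that penalized empirical risk minimization can be suboptimal under margin conditions. Theorem 1 covers every function of the likelihood. Arlot and Bartlett (2011) give a lower bound for all procedures, but against a stronger, local benchmark. Ours is attainable, so the loss we find is due entirely to what the learner sees.

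The closest precursor of Theorem 1 is Kearns et al. (1997). They exhibit two model selection problems such that no rule scoring a class by its training error and dimension does well on both. The idea of confusing such rules with similar training errors is theirs. We match the entire likelihood function within one model, and obtain the exact price for every $m$. Robins and Ritov (1997) show a different conflict between the likelihood principle and uniform consistency, in missing-data problems.

Adaptation by other means is well known. It has been achieved with hold-out (Blanchard and Massart, 2006), second-order online learning (Koolen et al., 2016), and comparisons of posteriors using empirical variances (Audibert, 2004; Catoni, 2007). Algorithm 1 takes its structure from the last two, which in turn follow Lepski (1990). What it adds is the estimation of variances on small disjoint blocks, and an analysis of the errors this causes.

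Half-samples are used for penalties by Bartlett et al. (2002). Buhmann (2010) selects a temperature from partition functions of two samples, by a different criterion. Algorithm 2 is also related in spirit to the asymptotic equations of state of Watanabe (2010).

Our upper bounds need bounded density ratios, as in G12, and we have not optimized the constants. The lower bound is a worst case over models. For special classes, data-independent penalties can adapt (Tsybakov and van de Geer, 2005).

## 7 Proofs

**Proof of Theorem 1** Let $Q_0$ put all mass on $X=0$, with $Q_0(Y=-1)=1/3$.

(a) Apply Lemma 1 below with $P_0=Q_0$ and $J=0$. The model is correct under $P_1$. By (3), $\mathrm{BENCH}_n(P_1)\le12K/n$ and $\mathrm{BENCH}_n(P_2)\le6s/n$. Hence $12AK+6Bs\ge c_0Ks$.

Choose $s=\max\{12,24A/c_0\}$ and $K=\lfloor\delta n/((m+1)s^2)\rfloor$. If $K\ge1$, we get $B\ge c_0K/12$, which proves the claim. If $K=0$, then already $A^2\ge cn/(m+1)$.

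(b) We may assume $a_n\ge1$. Pick integers $s_n=o(n^{1/3})$ with $s_n/a_n\to\infty$. We construct finitely supported $Q_k$, none of whose nonempty cells has even odds, and sample sizes $1=n_0<n_1<\cdots$.

Given $Q_{k-1}$, apply Lemma 1 with $P_0=Q_{k-1}$, $m=0$ and $K=s=s_n$. For both $P_1$ and $P_2$, the bound (3) is at most $C_ks_n/n$, where $C_k$ depends only on $Q_{k-1}$. One of the two has risk at least $c_0s_n^2/(2n)$; call it $Q_k$. We take $n=n_k$ so large that $c_0s_n\ge\max\{4,12C_ka_n\}$ and $Q_k$ is within total variation distance $2^{-k-1}\delta/n_{k-1}^2$ of $Q_{k-1}$. All $Q_k$ then stay within $\delta/2$ of $Q_0$, so the lemma continues to apply.

The limit $P^*$ is within $n_k^{-2}$ of $Q_k$ and agrees with it on the cells of $Q_k$. Fix $n=n_k$. Passing from $Q_k$ to $P^*$ changes the law of the sample by at most $1/n$ and does not decrease any $D(\theta)$. So $\mathrm{RISK}_n(P^*)\ge c_0s_n^2/(4n)$.

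The additional cells raise $D(\theta)$ and $\mathbf E\,e^{-\eta\ell_\theta}$, for $\eta\le1$, by at most $n^{-2}$. The $\tau$ used in (3) thus remains admissible with $u=1$. Moreover $\text{BAYES-RED}_n(\tau)\le1-\ln\pi(\theta^*)/\tau$, where $\theta^*$ is optimal for $Q_k$. Hence $\mathrm{BENCH}_n(P^*)\le3C_ks_n/n$, and the ratio is at least $a_n$. ∎

**Lemma 1.** *In Example 1 there are absolute constants $\delta,c_0,C>0$ with the following property. Let $P_0$ be supported on $X\le J$, with $P_0(X\ne0)\le\delta$ and with $r_0=P_0(Y=-1\mid X=0)$ within $\delta$ of $1/3$. Let $K\ge1$, $s\ge12$ and $(m+1)Ks^2\le\delta n$. Then for every $m$-estimator there are $P_1,P_2$ such that:*

1. *Both are supported on $X\le J+K$, agree with $P_0$ on the cells $1,\dots,J$, and are within total variation distance $CKs^2/n$ of $P_0$.*
2. *Under $P_1$, each new cell has odds $2:1$ or $1:2$, and $P_1(Y=-1\mid X=0)=r_0$.*
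3. *Under $P_2$, each new cell has odds at least $2^{1/s}$ in favour of $+1$.*
4. $\mathrm{RISK}_n(P_1)+\mathrm{RISK}_n(P_2)\ge c_0Ks/n$.

*Proof.* We draw $P_1$ and $P_2$ at random, and couple a sample from each. We refer to these as worlds 1 and 2.

*Step 1: one cell.* For $a,a'\in(0,1)$, a cell of *type* $(a,a')$ has intensities

$$(\lambda^+,\lambda^-)=\frac{T\,(a,a')}{(1-a)(1-a')},\qquad T\sim\mathrm{Exp}(1).$$

Given $T$, it has independent Poisson counts of the two labels with these means. Their difference $S$ satisfies, for $|z|=1$,

$$\mathbf E\,z^S=\Big(1+\frac{a(1-z)+a'(1-1/z)}{(1-a)(1-a')}\Big)^{-1}=\frac{(1-a)(1-a')}{(1-az)(1-a'/z)} .$$

This is the classical Wiener–Hopf factorization. It shows that $\Pr(S=k)=a^k/w$ and $\Pr(S=-k)=a'^k/w$ for $k\ge0$, where $w=1+\frac a{1-a}+\frac{a'}{1-a'}$.

Put $\alpha=1-1/s$, $\beta=1-2/s$ and $\gamma=2/3$. Each world draws one of three types, with probability proportional to $w$:

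| | first type | second type | third type |
|---|---|---|---|
| world 1 | $(\beta/2,\ \beta)$ | $(\alpha,\ \alpha/2)$ | $(\gamma,\ \gamma/2)$ |
| world 2 | $(\alpha,\ \beta)$ | $(\beta/2,\ \gamma/2)$ | $(\gamma,\ \alpha/2)$ |

The odds $a:a'$ are as required in claims 2 and 3. Up to order, the two rows have the same first coordinates and the same second coordinates. Hence **$S$ has the same law in both worlds**. The common sum of the three weights $w$ is at most $\frac32s+\frac{11}2\le2s$. Also, $\lambda^++\lambda^-$ is at most $3sT$ in world 1 and at most $s^2T$ in both worlds.

We draw a single $S$, and then each world's type, $T$ and counts from their conditional law given $S$. The probability that both worlds have their first type is at least

$$\Pr(S<0,\text{ first type in world 1})-\Pr(S<0,\text{ another type in world 2})\ \ge\ \frac{(s/2-1)-3/2}{2s}\ \ge\ \frac18 .$$

Call the cell a *conflict* if, in addition, $T\ge1/32$ in both worlds. This has probability at least $1/16$. Since $\lambda^+-\lambda^-=T\big(\frac1{1-a}-\frac1{1-a'}\big)$, a conflict has $\lambda^+-\lambda^-\le-s/96$ in world 1 and $\lambda^+-\lambda^-\ge s/96$ in world 2.

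*Step 2: the distributions.* Repeat Step 1 independently for the $K$ new cells. Let $\mathcal G_i$ be the event that their total intensity in world $i$ is at most $200Ks^2$. By Markov's inequality, $\Pr(\mathcal G_i)\ge199/200$. On $\mathcal G_i$, define $P_i$ from $P_0$ by giving the new cells the probabilities $\lambda^\pm/N$, taking this mass from $X=0$.

In world 1 we keep $r_1=r_0$ as the probability of $Y=-1$ given $X=0$. Then $P_1(Y=-1)=P_0(Y=-1)+\xi/N$, where $\xi=\sum((1-r_0)\lambda^--r_0\lambda^+)$ is summed over the new cells of world 1. Here $|\mathbf E\xi|\le3Ks$ and $\operatorname{Var}\xi\le18Ks^2$.

In world 2 we choose the corresponding probability $r_2$ so that $P_2(Y=-1)=\bar r:=P_0(Y=-1)+\mathbf E\xi/N$. Then $|r_2-r_0|\le CKs^2/n$, which gives claim 1.

*Step 3: the samples.* Below, $o(1)$ refers to $\delta\to0$ and is uniform in all other parameters. Note that $N\ge72/\delta$. We generate the samples in three stages. Each stage uses the correct conditional law within each world, and couples the worlds on $\mathcal G_1\cap\mathcal G_2$.

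First, give the old cells independent Poisson counts with means $NP_0(x,y)$, the same in both worlds. The laws $\mathrm{Bin}(N,p)$ and $\mathrm{Poi}(Np)$ are within total variation distance $p$ (Barbour and Hall, 1984). Given their total, Poisson counts are multinomial. Since $P_i(X\ne0)=o(1)$, we can therefore draw the cell counts of the first $N$ outcomes so that they equal the Poisson counts with probability $1-o(1)$. When this happens in both worlds, all $S_x$ agree.

Second, suppose $h$ of these outcomes fall in cells, and $h^-$ of those have a negative label. Then $n^-$, counted among the first $N$ outcomes, has conditional law $h^-+\mathrm{Bin}(N-h,r_i)$. Given $P_i$, its conditional mean $\mu_i=h^-+(N-h)r_i$ has expectation $NP_i(Y=-1)$ and variance at most $NP_i(X\neq0)$. By Step 2, each of $(\mu_i-N\bar r)/\sqrt N$, $h/N$ and $r_i-1/3$ tends to zero in probability on $\mathcal G_i$. By the de Moivre–Laplace local limit theorem, both conditional laws approach the same discretized normal law in total variation. So we can make the two values of $n^-$ equal with probability $1-o(1)$.

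Third, by claim 1 we can make the last $m$ outcomes equal except with probability $CmKs^2/n=o(1)$.

For small enough $\delta$, by (2), the estimator has the same input in both worlds with probability at least $31/32$.

*Step 4: the risks.* On that event, every $\theta$ is wrong on each conflict in one of the worlds, at a cost of at least $s\ln2/(96N)$. Thus

$$\sum_{i=1}^2\mathbf E\big[\mathbf 1_{\mathcal G_i}\mathrm{RISK}_n(P_i)\big]\ \ge\ K\Big(\frac1{16}-\frac1{32}\Big)\frac{s\ln2}{96N}.$$

Some realization of $P_1$ and some realization of $P_2$ therefore satisfy claim 4. ∎

**Towards Theorems 2 and 3** Let $R(t)=-\ln\langle e^{-tD}\rangle_\Pi$. This function is concave and nondecreasing, with $R(0)=0$. From now on we fix an admissible $(\tau,u)$ and put

$$\varepsilon=\frac{R(n\tau)+u+1}{n\tau},\qquad\text{so that }n\varepsilon\ge\frac1\tau .$$

The next lemma collects standard consequences of admissibility. By part (c), it suffices to bound risks in terms of $\varepsilon$.

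**Lemma 2.** *For all $\theta$:*

*(a) $\mathbf E\,\ell_\theta^2\le C\big(D(\theta)+u/(n\tau)\big)/\tau$.*

*(b) $-\ln\mathbf E\,e^{-\eta\ell_\theta}\ge\eta\big(cD(\theta)-u/(4n\tau)\big)$ for $0<\eta\le\tau$.*

*(c) $\eta\,\text{BAYES-RED}_n(\eta)\le R(n\eta)$ for all $\eta>0$, and $\tau\,\text{BAYES-RED}_n(\tau)\ge cR(n\tau)-u/4$. In particular, $n\varepsilon\le C\big(\text{BAYES-RED}_n(\tau)+(u+1)/\tau\big)$.*

We also use the variational inequality $\langle f\rangle_\rho\le\mathrm{KL}(\rho\|\Pi)+\ln\langle e^f\rangle_\Pi$, with equality when $d\rho\propto e^fd\Pi$.

**Proof of Theorem 2(a)** Let $\eta=1/A$. Zhang's inequality (Zhang, 2006, Theorem 2.1; G12, Theorem 3) and Lemma 2(c) give

$$\mathbf E\big\langle-n\ln\mathbf E_Z\,e^{-\eta\ell_\theta(Z)}\big\rangle_{\Pi\mid Z^n,\eta}\ \le\ \eta\,\text{BAYES-RED}_n(\eta)\ \le\ R(n\eta)\ \le\ n\varepsilon\max\{\eta,\tau\}.$$

If $\eta\le\tau$, Lemma 2(b) yields $\mathrm{RISK}_n\le CA\varepsilon$. If the model is correct, the same follows for every $\tau$, by using Lemma 2(b) for the admissible pair $(1/4,0)$.

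If $\eta>\tau$, Hoeffding's lemma gives $-\ln\mathbf E\,e^{-\eta\ell_\theta}\ge\eta D(\theta)-\eta^2b^2/2$. Hence $\mathrm{RISK}_n\le\varepsilon+\eta b^2/2$. Since $\varepsilon\ge1/(n\eta)$, this is at most $C(1+n\eta^2)\varepsilon$. ∎

**Proof of Theorem 2(b)** We may assume $\varepsilon\le1$, because $D\le b$. Put

$$d(\rho)=ND(\rho),\qquad v(\rho,\sigma)=\langle\mathbf E(\ell_\theta-\ell_{\theta'})^2\rangle_{\rho\otimes\sigma},\qquad\Delta(\rho,\sigma)=d(\rho)-d(\sigma)-L(\rho)+L(\sigma).$$

Lemma 2(a) gives

$$Nv(\rho,\sigma)\le C\big(d(\rho)+d(\sigma)+n\varepsilon\big)/\tau.\tag{4}$$

Write $v_j=v(\sigma_{j-1},\rho_j)$. Given $Z^N$ and the earlier blocks, $\hat v_j$ is an average of $m_j$ i.i.d. variables in $[0,b^2]$ with mean $v_j$.

*Step 1: a deviation bound.* For point masses $\theta,\theta'$, define $t=t(\theta,\theta')\ge0$ by $|\Delta|=\sqrt{2Nvt}+bt$. Bernstein's inequality gives $\Pr(t>x)\le2e^{-x}$, so $\mathbf E\,e^{t/2}\le3$. Thus $\Xi=\ln\langle e^{t/2}\rangle_{\Pi\otimes\Pi}$ is nonnegative and has $\mathbf E\,e^\Xi\le3$. Put $T_j=(\Xi-2^j)_+$.

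Suppose $\rho$ and $\sigma$ both have divergence at most $2^j$ from $\Pi$. The variational inequality gives $\langle t\rangle_{\rho\otimes\sigma}\le6\cdot2^j+2T_j$. By Cauchy–Schwarz, with $v=v(\rho,\sigma)$,

$$|\Delta(\rho,\sigma)|\le4\sqrt{Nv2^j}+6b2^j+2\sqrt{NvT_j}+2bT_j.\tag{5}$$

*Step 2: the incumbent becomes good.* Let $k$ be the least index with $2^k\ge n\tau\varepsilon$, so that $2^k\le2n\tau\varepsilon$. The distribution $d\rho^*\propto e^{-n\tau D}d\Pi$ satisfies $\mathrm{KL}(\rho^*\|\Pi)+n\tau D(\rho^*)=R(n\tau)$. So its divergence is at most $2^k$, and $d(\rho^*)\le n\varepsilon$.

The posterior $\rho_k$ minimizes $\eta_kL+\mathrm{KL}(\cdot\|\Pi)$. Either $\eta_k=1$, or $\eta_k>0$ and $\mathrm{KL}(\rho_k\|\Pi)=2^k$. In both cases $L(\rho_k)\le L(\rho^*)+2^k$. Now (4) and (5) give

$$d(\rho_k)\le C\sqrt{(d(\rho_k)+n\varepsilon)(1+\Xi)n\varepsilon}+C(1+\Xi)n\varepsilon ,$$

and hence $d(\rho_k)\le C(1+\Xi)n\varepsilon$.

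If $\sigma_k\ne\rho_k$, then $\sigma_k=\sigma_{k-1}$ and the test at level $k$ failed. Let $\omega=\hat v_k/v_k$, with $0/0=0$, so that $\mathbf E\omega\le1$. The failed test, (4) and (5) give

$$d(\sigma_k)\le d(\rho_k)+C\sqrt{(d(\sigma_k)+d(\rho_k)+n\varepsilon)(1+\Xi+\omega)n\varepsilon}+C(1+\Xi+A\tau)n\varepsilon .$$

Solving for $d(\sigma_k)$ and taking expectations, we obtain

$$\mathbf E\,d(\sigma_k)\le C(1+A\tau)n\varepsilon.\tag{6}$$

*Step 3: later switches.* Put $g_j=(v_j-2\hat v_j)_+$, so that $4\sqrt{v_j}\le6\sqrt{\hat v_j}+4\sqrt{g_j}$. By (5), a switch at level $j$ increases $d$ by at most

$$U_j+2\sqrt{Nv_jT_j}+2bT_j,\qquad\text{where }U_j=\big(4\sqrt{Ng_j2^j}-A2^j\big)_+ .$$

Let $M=\max_{j\ge k}d(\sigma_j)$, and let $U$ be the sum of $U_j$ over the switches at levels $j>k$. By (4), each of these switches has $Nv_j\le Q:=C(M+n\varepsilon)/\tau$. At most $\Xi$ of the $T_j$ are nonzero, and each is at most $\Xi$. So the terms involving $T_j$ add up to at most $2\sqrt{Q\,\Xi^3}+2b\Xi^2$, and

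$$M\le d(\sigma_k)+U+\tfrac14M+C(1+\Xi^3)n\varepsilon.\tag{7}$$

*Step 4: two bounds on $U$.* Since $g_j\le v_j$, only levels with $2^j<16Q/A^2$ contribute to $U$. Summing a geometric series gives $U\le CQ/A$. Hence $U\le(M+n\varepsilon)/4$ when $A\tau\ge C_1$, for a suitable constant $C_1$. If the model is correct, Lemma 2(a) for $(1/4,0)$ lets us replace $Q$ by $CM$ here, so $U\le M/4$ for all $A\ge A_0$. In both cases, (6) and (7) give $\mathbf EM\le CAn\varepsilon$.

It remains to treat $A\tau<C_1$. By the multiplicative Chernoff bound, the conditional expectation of $g_j^2$ is at most $v_j^2e^{-m_jv_j/(8b^2)}\le C/(m_j+1)^2$. Since $m_j+1\ge(m+1)r_j^{1/4}/26$,

$$\mathbf E(Ng_j)^2\le C(HA^2)^2\,r_j^{-1/2}.$$

For $2^j\le H$ we use $U_j\le4\sqrt{Ng_j2^j}$, which gives $\mathbf EU_j\le CHA\,r_j^{3/8}$. For $2^j>H$ we use $(\sqrt y-1)_+\le y^2$ to get $U_j\le256(Ng_j)^2/(A^32^j)$, which gives $\mathbf EU_j\le CHA\,r_j^{1/2}$.

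Summing, $\mathbf EU\le CHA\le CHn\varepsilon$, because $A<C_1/\tau\le C_1n\varepsilon$. Now (6) and (7) give $\mathbf EM\le C(1+H)n\varepsilon$. As $\mathrm{RISK}_n\le\mathbf EM/N$ and $N\ge n/2$, the proof is complete. ∎

**Proof of Theorem 3** Constants may now depend on $\eta_{\max}$ and $\kappa$. We again assume $\varepsilon\le1$, so $\tau\ge1/n$. Write $\rho_\eta=\Pi\mid Z^n,\eta$ and

$$G_k(\eta)=\ln\big\langle e^{-\eta\sum_{i\le k}\ell_\theta(Z_i)}\big\rangle_\Pi,\qquad\Gamma(\eta)=\frac{\kappa\,G_{n/2}(2\eta)-(\kappa+1)G_n(\eta)}{n\eta}.$$

The criterion of Algorithm 2 equals $n\Gamma(\eta)$ plus a term free of $\eta$. We show, using Lemmas 3 and 4 below, that

$$\Pr\big(D(\rho_\eta)>2\Gamma(\eta)+x\big)\le Ce^{-cn\tau x}\qquad\text{for all }\eta\in\mathcal S_n,\ x\ge\varepsilon.\tag{8}$$

Note that $\eta$ may be far above the critical rate here.

Put $a=1+1/\kappa$, $h=n\eta/(2\kappa)$ and $\bar\ell_\theta=\ell_\theta-D(\theta)$. For a finite nonzero measure $\nu$ on $\Theta$, let

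$$F_k(t;\nu)=\ln\int e^{-t\sum_{i\le k}\bar\ell_\theta(Z_i)}\,d\nu(\theta).$$

For $j\ge0$, let $\nu_j$ be the restriction of $e^{-n\eta D}d\Pi$ to the shell $\{jx\le D<(j+1)x\}$. We skip null shells. On shell $j$, Lemma 2(a) gives $\operatorname{Var}\ell_\theta\le C(j+1)x/\tau$.

Lemma 3 says that $\mathbf EF_n(a\eta;\nu_j)\le\mathbf EF_{n/2}(2\eta;\nu_j)$. Apply Lemma 4 to both variables, with $y=n(j+1)x/(8\kappa)$. This gives

$$F_n(a\eta;\nu_j)\le F_{n/2}(2\eta;\nu_j)+h(j+1)x\qquad\text{for all }j,$$

except with probability $\sum_j4e^{-cn\tau(j+1)x}\le Ce^{-cn\tau x}$. Since $an\eta=n\eta+2h$, it follows that

$$\ln\big\langle e^{-a\eta\sum_{i\le n}\ell_\theta(Z_i)+hD}\big\rangle_\Pi\ \le\ \ln\sum_je^{F_n(a\eta;\nu_j)-hjx}\ \le\ G_{n/2}(2\eta)+hx .$$

By the variational inequality at $\rho_\eta$, the left side is at least $aG_n(\eta)+hD(\rho_\eta)+(a-1)\mathrm{KL}(\rho_\eta\|\Pi)$. Dropping the last term and dividing by $h$ proves (8).

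Taking a union bound in (8) and integrating over $x$,

$$\mathbf E\max_{\eta\in\mathcal S_n}\big(D(\rho_\eta)-2\Gamma(\eta)\big)\le\varepsilon+\frac{C\ln\ln n}{n\tau}.\tag{9}$$

Let $\eta_0$ be the largest element of $\mathcal S_n$ not exceeding $\tau$, so that $\eta_0\ge c\tau$. Jensen's inequality and admissibility give $\mathbf EG_{n/2}(2\eta_0)\le\eta_0u/(4\tau)$. Lemma 2(c) gives $-\mathbf EG_n(\eta_0)\le R(n\tau)$. Hence $\mathbf E\Gamma(\hat\eta)\le\mathbf E\Gamma(\eta_0)\le C\varepsilon$. Together with (9) and Lemma 2(c), this proves (1).

The second version averages $\Gamma$ over all permutations of the sample. This leaves $\rho_\eta$ and $\mathbf E\Gamma(\eta_0)$ unchanged. It preserves (9) because the maximum is convex. ∎

**Lemma 3.** *For $\eta\le\eta_{\max}$ and every $\nu$, $\ \mathbf EF_n(a\eta;\nu)\le\mathbf EF_{n/2}(2\eta;\nu)$.*

**Lemma 4.** *Suppose $\operatorname{Var}\ell_\theta\le v$ for $\nu$-almost all $\theta$. For $k\le n$, $0<t\le2$ and $y>0$, the variable $F=F_k(t;\nu)$ satisfies*

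$$\Pr(|F-\mathbf EF|\ge ty)\le2\exp\big(-c\min\{y^2/(nv),\,y\}\big).$$

## A Additional Proofs

All three proofs use the following *tilting bound*. Suppose $\rho,\rho'$ are probability measures with $d\rho'\propto e^fd\rho$, where $f$ takes values in an interval of length $r$. Then $e^{-r}\le d\rho'/d\rho\le e^r$. A variance is a minimum of mean squared deviations, so variances under $\rho$ and $\rho'$ also differ by a factor of at most $e^r$.

**Proof of Lemma 2** Fix $\theta$. Let $\varsigma^2=\operatorname{Var}\ell_\theta$ and $\Lambda(t)=\ln\mathbf E\,e^{-t\ell_\theta}+tD(\theta)$. Then $\Lambda(0)=\Lambda'(0)=0$. By the tilting bound, $e^{-2b}\varsigma^2\le\Lambda''\le e^{2b}\varsigma^2$ on $[0,1]$. Admissibility gives

$$8\tau^2e^{-2b}\varsigma^2\le\Lambda(4\tau)\le4\tau D(\theta)+u/n .$$

Together with $D(\theta)^2\le bD(\theta)$, this proves (a). Next,

$$\Lambda(4\tau)-4\Lambda(\tau)=\int_0^{4\tau}\big[(4\tau-t)-4(\tau-t)_+\big]\Lambda''(t)\,dt\ \ge\ 6\tau^2e^{-2b}\varsigma^2\ \ge\ 12e^{-4b}\Lambda(\tau).$$

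Hence $\Lambda(\tau)\le(1-c)\tau D(\theta)+u/(4n)$ for some $c\in(0,1)$. This is (b) at $\eta=\tau$. Convexity of $\eta\mapsto\ln\mathbf E\,e^{-\eta\ell_\theta}$ extends it to smaller $\eta$.

The first claim of (c) is Jensen's inequality for the convex map $f\mapsto\ln\langle e^f\rangle_\Pi$. For the second, move the expectation inside the logarithm and use (b) and the concavity of $R$:

$$\tau\,\text{BAYES-RED}_n(\tau)\ge R(cn\tau)-u/4\ge cR(n\tau)-u/4.\qquad∎$$

**Proof of Lemma 3** We use Lindeberg's replacement method. Pair $Z_i$ with $Z_{i+n/2}$. One pair at a time, replace $a\eta(\bar\ell_\theta(Z_i)+\bar\ell_\theta(Z_{i+n/2}))$ by $2\eta\bar\ell_\theta(Z_i)$. Condition on the other pairs, absorb them into $\nu$, and normalize to get a probability measure $\rho$.

Let $f=-\eta\bar\ell_\theta(Z_i)$ and $f'=-\eta\bar\ell_\theta(Z_{i+n/2})$. These are i.i.d. random functions of $\theta$ with mean zero, and each ranges over an interval of length at most $2\eta b$. With $\psi(g)=\ln\langle e^g\rangle_\rho-\langle g\rangle_\rho$, it suffices to show that

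$$\mathbf E\,\psi(a(f+f'))\le\mathbf E\,\psi(2f).$$

Second derivatives of $\psi$ along lines are tilted variances. Apply the tilting bound to $t\mapsto\psi(f+f'+t(f-f'))$ on $[-1,1]$, and to $t\mapsto\psi(t(f+f'))$ on $[0,a]\subset[0,5/4]$. This gives

$$\tfrac12\big(\psi(2f)+\psi(2f')\big)-\psi(f+f')\ \ge\ \tfrac12e^{-4\eta b}\operatorname{Var}_\rho(f-f'),$$

$$\psi(a(f+f'))-\psi(f+f')\ \le\ \tfrac12(a^2-1)e^{5\eta b}\operatorname{Var}_\rho(f+f').$$

The two variances have the same expectation, because $\mathbf E\operatorname{Cov}_\rho(f,f')=0$. Finally, $a^2-1\le9/(4\kappa)\le e^{-9\eta b}$ by the choice of $\kappa$. ∎

**Proof of Lemma 4** Let $F^{(i)}$ be $F$ with the $i$-th outcome left out, and let $\rho^{(i)}$ be the corresponding normalized measure. Neither depends on $Z_i$. We have $F-F^{(i)}=\ln\langle e^{-t\bar\ell_\theta(Z_i)}\rangle_{\rho^{(i)}}$. Differentiating in the exponent and using the tilting bound gives

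$$|F-F^{(i)}|\le te^{4b}\big\langle|\bar\ell_\theta(Z_i)|\big\rangle_{\rho^{(i)}} .$$

So $|F-F^{(i)}|\le Ct$, and its second moment given the other outcomes is at most $Ct^2v$.

The $i$-th Doob martingale increment of $F$ equals $\mathbf E[F-F^{(i)}\mid Z^i]-\mathbf E[F-F^{(i)}\mid Z^{i-1}]$. It is therefore bounded by $Ct$ and has conditional variance at most $Ct^2v$. By Freedman (1975), a martingale with increments bounded by $\beta$ and total conditional variance at most $w$ deviates from its mean by $z$ or more with probability at most $2\exp(-z^2/(2w+2\beta z))$. Taking $z=ty$, $\beta=Ct$ and $w=Cnt^2v$ proves the lemma. ∎
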